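\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1}:}

\begin{document}
\title{Large time behaviour of non-local systems of variational inequalities with interconnected bilateral obstacles}
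\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the large time behaviour of the min-max system attached to a multiple modes zero-sum switching game in a jump-diffusion model. The data are time-homogeneous and satisfy the well-posedness assumptions of Hamad\`ene and Zhao, and the drivers are unchanged when the same constant is added to all the components of the solution. Suppose that the uncontrolled state process is dissipative or lives on a torus, and that it converges to equilibrium in total variation, locally uniformly in its starting point. We prove that $u(t,\cdot)-\lambda t$ converges to a solution of the ergodic system. No convexity, no ellipticity and no irreducibility of the coupling between the modes is required. Ergodic solutions need not be unique up to constants, but each is determined by its value at a single point. On the torus, for drivers without gradient or jump terms, convergence holds for all data if and only if it holds for all data for the linear equation. Two pure jump examples show that the convergence can be arbitrarily slow, and that the analogous vanishing discount limit can fail to exist, even for smooth payoffs and constant costs.
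\end{abstract}

\section{Introduction}

Zero-sum switching games and their systems of variational inequalities with interconnected bilateral obstacles have been studied on a finite horizon in several works, mostly with Brownian noise (see e.g. \cite{DHM,DHMZ,HMM,HMu,HT}). The model with jumps was treated by Hamad\`ene and Zhao \cite{HZ}. When the data do not depend on time and $t$ denotes the time left to play, their system reads as follows: for every pair $(i,j)$ in a finite set of modes $A^1\times A^2$,
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\min\Big\{u^{ij}-L^{ij}[u];\ \max\big\{u^{ij}-U^{ij}[u];\\[2pt]
\qquad\qquad \partial_tu^{ij}-\cL u^{ij}-g^{ij}(x,u,\sigma^\top D_xu^{ij},I_{ij}(x,u^{ij}))\big\}\Big\}=0;\\[4pt]
u^{ij}(0,x)=h^{ij}(x),
\end{array}\right.
\end{equation}
where
\begin{align*}
\cL\phi&=b\cdot D\phi+\tfrac12{\rm Tr}[\sigma\sigma^\top D^2\phi]+\int_E\big(\phi(x+\beta(x,e))-\phi(x)-D\phi(x)\cdot\beta(x,e)\big)\nu(de),\\
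I_{ij}(x,\phi)&=\int_E\big(\phi(x+\beta(x,e))-\phi(x)\big)\gamma^{ij}(x,e)\nu(de),\\
L^{ij}[u]&=\max_{k\ne i}\,(u^{kj}-\underline g_{ik}(x)),\qquad U^{ij}[u]=\min_{l\ne j}\,(u^{il}+\overline g_{jl}(x)).
\end{align*}
Here $\underline g_{ik}$ and $\overline g_{jl}$ are the switching costs of the maximizer and of the minimizer, and $\cL$ is the generator of a possibly degenerate jump-diffusion $X$.

We ask what happens when the game is long. One expects a mean payoff $\lambda$ per unit of time. But the decisions of the players are governed by the gaps $u-L[u]$ and $U[u]-u$, about which $\lambda$ says nothing. To know that these gaps settle down, and do not keep cycling as the horizon grows, one needs the convergence of $u(t,\cdot)-\lambda t$. The limit $w$ should solve the ergodic system
\begin{equation}\label{erg}
\min\Big\{w^{ij}-L^{ij}[w];\ \max\big\{w^{ij}-U^{ij}[w];\ \lambda-\cL w^{ij}-g^{ij}(x,w,\sigma^\top Dw^{ij},I_{ij}(x,w^{ij}))\big\}\Big\}=0.
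\end{equation}

For one switching player, the ergodic problem goes back to Menaldi, Perthame and Robin \cite{MPR}. The closest work to ours is by Bayraktar, Cosso and Pham \cite{BCP}, who identify the limit of $u/t$ for robust switching of dissipative, possibly degenerate, controlled diffusions. Convergence of $u-\lambda t$ is usually obtained in one of two ways. The first uses convexity, as for first order optimal switching in \cite{FGM} and for degenerate viscous Hamilton--Jacobi equations in \cite{CGMT}; without convexity, convergence may fail \cite{BS}. The second uses a strong maximum principle or a coupling, as in \cite{BCCI,HMR} for equations and in \cite{HLT} for irreducibly coupled systems, and gives a limit which is unique up to a constant. Neither applies to \eqref{sys}. This system is not convex, and its components may communicate only on the contact sets, which are unknown and can be empty. To our knowledge the large time behaviour of \eqref{sys} has not been determined, even without jumps.

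In this paper we work under the assumptions of \cite{HZ}, and we suppose that $g^{ij}$ is unchanged when the same constant is added to all the components of $u$. Our results are the following.
\begin{itemize}
\item[(a)] Let $X$ be dissipative, or let the data be periodic. If $X$ converges in total variation to a law $\mu$, locally uniformly in its starting point, then $u(t,\cdot)-\lambda t$ converges to a solution of \eqref{erg}. Moreover two solutions of \eqref{erg} which are ordered at one point of the support of $\mu$ are ordered everywhere (Theorem \ref{main}). The ergodicity assumption bears on the uncontrolled process only, and the costs are merely continuous.
\item[(b)] For periodic data and drivers which depend only on $(x,u)$, we find the exact condition: \eqref{sys} converges for all data if and only if the linear equation $\partial_tu=\cL u+f$ does (Theorem \ref{iff}).
\item[(c)] For constant costs, Lipschitz $h$ and Lipschitz drivers which depend only on $(x,u)$, convergence also holds when the flow of $X$ is exponentially contracting in mean (Theorem \ref{contr}).
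\item[(d)] In (a), the convergence can be arbitrarily slow (Proposition \ref{slow}). Furthermore, if $\partial_tu$ is replaced with $\delta u$, the solution $u_\delta$ can be such that $u_\delta-\lambda/\delta$ has no limit as $\delta\to0$. This occurs with two modes per player, constant costs and smooth payoffs (Theorem \ref{disc}). So long horizons and small discounts are not equivalent at this order.
\end{itemize}

The idea of the proof is as follows. The distance between two solutions, measured in the maximum norm over the modes, is a subsolution of a scalar equation. By ergodicity it becomes almost independent of $x$. Hence the mutual distances of finitely many solutions can eventually be read at a single point $x$, that is, in a space of finite dimension. This gives compactness with no estimate on the regularity of $u$. It also excludes oscillations, because the maximum norm does not allow continuous rotations. The latter fact comes from the theory of nonexpansive maps in finite dimension \cite{AK,Sine,LyN,LN}; our contribution is the reduction to it.

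The paper is organized as follows. Section 2 contains the assumptions and the results of \cite{HZ} that we use. In Section 3 we compare the semigroup of \eqref{sys} with a scalar sublinear expectation and study the ergodicity of the latter. Section 4 is devoted to an abstract convergence theorem, from which we deduce (a)--(c) in Section 5. The examples are in Section 6. The finite dimensional lemma is proved in the Appendix.

\section{Preliminaries}

Let $(\Omega,\cF,(\cF_t)_{t\ge0},\Pb)$ be a stochastic basis whose completed filtration is generated by a Brownian motion $B$ and an independent Poisson random measure on $\R_+\times E$, $E=\R^l\setminus\{0\}$. The latter has intensity $dt\,\nu(de)$ with $\int_E(1\wedge|e|^2)\nu(de)<\infty$, and $\hat N$ is the compensated measure. For $x\in\R^d$, let
\[
X^x_t=x+\int_0^tb(X^x_s)ds+\int_0^t\sigma(X^x_s)dB_s+\int_0^t\!\!\int_E\beta(X^x_{s-},e)\hat N(ds,de),\qquad P_t\phi(x)=\E[\phi(X^x_t)].
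\]
We set $\Gamma=A^1\times A^2$ and $N={\rm card}\,\Gamma$. On $\R^\Gamma$, $|y|=\max_{ij}|y^{ij}|$ is always the maximum norm, and a real number $c$ is identified with the matrix whose entries are all equal to $c$. The letter $C$ denotes constants which may change from line to line.

Unless otherwise stated, the following assumptions are in force.

\medskip\noindent\underline{\bf(A0)}: $b$ and $\sigma$ are Lipschitz. The function $\beta$ is measurable, $|\beta(x,e)|\le C(1\wedge|e|)$ and $|\beta(x,e)-\beta(x',e)|\le C|x-x'|(1\wedge|e|)$.

\medskip\noindent\underline{\bf(A1)}: $g^{ij}(x,y,z,q)$ is continuous in $x$ uniformly in $(y,z,q)$, Lipschitz in $(y,z,q)$ uniformly in $x$, and non-decreasing in $q$. The function $g^{ij}(\cdot,0,0,0)$ has polynomial growth. Moreover $0\le\gamma^{ij}(x,e)\le C(1\wedge|e|)$ and $|\gamma^{ij}(x,e)-\gamma^{ij}(x',e)|\le C|x-x'|(1\wedge|e|)$.

\medskip\noindent\underline{\bf(A2)}: $g^{ij}$ is non-decreasing in $y^{kl}$ for $(k,l)\ne(i,j)$.

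\medskip\noindent\underline{\bf(A3)}: The costs are non-negative, continuous and of polynomial growth, and there is no free loop. This means that along any simple cycle of $\Gamma$ in which one index changes at each step, the total costs of the two players are different at every $x$.

\medskip\noindent\underline{\bf(A4)}: $g^{ij}(x,y+c,z,q)=g^{ij}(x,y,z,q)$ for every $c\in\R$.

\medskip
We denote by $\cK$ the set of continuous $h:\R^d\to\R^\Gamma$ of polynomial growth such that $L[h]\le h\le U[h]$. It contains the real constants. Assumptions (A0)--(A3) and $h\in\cK$ are those of \cite{HZ} for time-homogeneous data. Assumption (A4) says that there is no discounting. It holds in particular when $g^{ij}$ does not depend on $y$.

We speak of the \emph{periodic setting} when all the data are $\Z^d$-periodic in $x$. In that case all functions of $x$, including the elements of $\cK$, are taken periodic, and $X$ is viewed as a process on $\X=\T^d$. Otherwise $\X=\R^d$. The next two conditions are assumed only where indicated.

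\medskip\noindent\underline{\bf(D)}: $\limsup_{|x|\to\infty}b(x)\cdot x/|x|^2<0$ and $|\sigma(x)|=o(|x|)$ as $|x|\to\infty$.

\medskip\noindent\underline{\bf(TV)}: There is a probability $\mu$ on $\X$ such that, for every compact $K\subset\X$,
\[
\lim_{t\to\infty}\ \sup_{x\in K}\ \sup_{A\ {\rm Borel}}|\Pb(X^x_t\in A)-\mu(A)|=0 .
\]
Condition (TV) is the usual conclusion of Harris' theorem. Sufficient conditions on the coefficients, including cases where $\sigma=0$, can be found in \cite{Kulik,Masuda}.

\begin{defi}
A continuous function $u:[0,T]\times\R^d\to\R^\Gamma$ of polynomial growth is a subsolution (resp. supersolution) of \eqref{sys} if $u(0,\cdot)\le h$ (resp. $\ge h$) and the following holds. Whenever $\phi\in\cC^{1,2}$ and $u^{ij}-\phi$ has a global maximum (resp. minimum) equal to $0$ at a point of $(0,T)\times\R^d$, the left-hand side of \eqref{sys} at this point, with $\phi$ in place of $u^{ij}$ in the differential and integral terms, is $\le0$ (resp. $\ge0$). A solution is both a subsolution and a supersolution.

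A pair $(\lambda,w)$ is a solution of \eqref{erg} if $w+\lambda t$ is a solution of \eqref{sys} with $h=w$, for every $T$.
\end{defi}

For $n,m\ge0$, $y\in\R^\Gamma$ and $v\in L^2(\nu)$, let
\[
F^{ij}_{n,m}(x,y,z,v)=g^{ij}\Big(x,y,z,\int_Ev(e)\gamma^{ij}(x,e)\nu(de)\Big)+n(y^{ij}-L^{ij}[y])^--m(y^{ij}-U^{ij}[y])^+ .
\]
We denote by $Y^{n,m}$ the first component of the square integrable solution of the system of BSDEs
\begin{equation}\label{bsde}
Y^{ij}_s=h^{ij}(X^x_T)+\int_s^TF^{ij}_{n,m}(X^x_r,Y_r,Z^{ij}_r,V^{ij}_r)dr-\int_s^TZ^{ij}_rdB_r-\int_s^T\!\!\int_EV^{ij}_r(e)\hat N(dr,de).
\end{equation}

\begin{thm}[{\cite[Theorems 3.1 and 4.1, Proposition 4.2]{HZ}}]\label{HZ}
Assume (A0)--(A3) only, and let $h\in\cK$, $T>0$. Every subsolution of \eqref{sys} lies below every supersolution. There is a unique solution $u$, and $u(T,x)=\lim_{m\to\infty}\lim_{n\to\infty}Y^{n,m}_0$.
\end{thm}

By uniqueness, $u$ is defined for all times. We write $S_th=u(t,\cdot)$.

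\section{Domination of the semigroup of system (\ref{sys})}

\begin{lem}\label{cons}
Every solution $u$ of \eqref{sys} satisfies $L[u]\le u\le U[u]$. Consequently $(S_t)_{t\ge0}$ is a semigroup on $\cK$, and $(\lambda,w)$ solves \eqref{erg} if and only if $w\in\cK$ and $S_tw=w+\lambda t$ for all $t$.
\end{lem}

\begin{proof}
The points at which $u^{ij}$ is touched from above (resp. below) by a test function are dense. By continuity, $u^{ij}\ge L^{ij}[u]$ and $\min\{u^{ij}-L^{ij}[u];u^{ij}-U^{ij}[u]\}\le0$ everywhere. Suppose that $u^{ij}-u^{il}>\overline g_{jl}$ at some point. Then $u^{ij}=u^{kj}-\underline g_{ik}$ for some $k\neq i$. As $u^{il}\ge u^{kl}-\underline g_{ik}$, we get $u^{kj}-u^{kl}>\overline g_{jl}$, and the argument can be repeated from $k$. We thus obtain a cycle of the maximizer with zero cost, which contradicts (A3). The other assertions follow from uniqueness.
\end{proof}

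In particular the minimum and the maximum in \eqref{sys} can be exchanged, so that our results apply to the max-min system of \cite{HZ} as well. Note also that
\begin{equation}\label{spread}
|h^{ij}(x)-h^{kl}(x)|\le\max_{i',k'}\underline g_{i'k'}(x)+\max_{j',l'}\overline g_{j'l'}(x)\qquad\mbox{for all }h\in\cK .
\end{equation}

By (A1) and (A4) there is a constant $\kappa\ge0$, independent of $n,m$, such that for $c\in\R$,
\begin{equation}\label{subl}
F^{ij}_{n,m}(x,y+c,z+z',v+v')-F^{ij}_{n,m}(x,y,z,v)\le G(z',v'):=\kappa|z'|+\kappa\int_Ev'(e)^+(1\wedge|e|)\nu(de).
\end{equation}
Let $\cQ_t$ be the set of probabilities on $\cF_t$ whose density is the stochastic exponential of $\int\theta\,dB+\iint\psi\,d\hat N$, with $\theta,\psi$ predictable, $|\theta|\le\kappa$ and $0\le\psi(e)\le\kappa(1\wedge|e|)$. For $\phi$ continuous and of polynomial growth we set
\[
\cE_t\phi(x)=\sup_{Q\in\cQ_t}\E^Q[\phi(X^x_t)].
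\]
This operator is sublinear and non-decreasing, and it preserves the constants. If the drivers do not depend on $(z,q)$, we take $\kappa=0$, so that $\cE_t=P_t$.

The density $\rho$ of $Q\in\cQ_t$ satisfies $\E[\rho^2]\vee\E[\rho^{-1}]\le C_t:=\exp\{\kappa^2t(1+\int_E(1\wedge|e|^2)\nu(de))\}$. The first bound shows that $\cE_t\phi$ is continuous. The second one and the Cauchy--Schwarz inequality give
\begin{equation}\label{equiv}
\E^Q[\xi]\ge C_t^{-1}(\E[\xi])^2\qquad\mbox{for every $\cF_t$-measurable $\xi$ with values in }[0,1].
\end{equation}

\begin{propo}\label{dom}
For $h,h'\in\cK$ and $t\ge0$,
\begin{equation}\label{domeq}
\max_{ij}\,(S_th-S_th')^{ij}\le\cE_t\big[\max_{ij}\,(h-h')^{ij}\big].
\end{equation}
In particular $|S_th-S_th'|\le\cE_t|h-h'|$, and $S_t(h+c)=S_th+c$ for $c\in\R$.
\end{propo}

\begin{proof}
Fix $x,n,m$ and $T=t$. Let $Y$ and $Y'$ solve \eqref{bsde} with data $h$ and $h'$. Let $(\cY,\mathcal Z,\mathcal V)$ solve the scalar BSDE with driver $G$ and terminal value $\xi=\max_{ij}(h-h')^{ij}(X^x_T)$. Girsanov's theorem, with $\theta=\kappa\mathcal Z|\mathcal Z|^{-1}1_{\{\mathcal Z\ne0\}}$ and $\psi=\kappa(1\wedge|e|)1_{\{\mathcal V>0\}}$, shows that $\cY_0=\E^Q[\xi]$ for some $Q\in\cQ_T$.

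By \eqref{subl}, $\hat Y=Y'+\cY$ is a supersolution of \eqref{bsde}: its terminal value is at least $h(X^x_T)$, and its driver is at least $F_{n,m}$ evaluated along it. We claim that such a supersolution dominates $Y$. For a process $y$, let $\Phi(y)^{ij}$ solve the $(i,j)$-th equation of \eqref{bsde} in which the other components are frozen and equal to those of $y$. Thanks to (A1), the comparison theorem for scalar BSDEs with jumps applies (see \cite{BBP,QS}). With (A2), it shows that $\Phi$ is non-decreasing and that $\Phi(\hat Y)\le\hat Y$. The Picard iterates $\Phi^k(\hat Y)$ converge to $Y$, whence the claim.

Thus $Y^{ij}_0-Y'^{ij}_0\le\E^Q[\xi]$. We conclude by letting $n\to\infty$ and then $m\to\infty$.
\end{proof}

A \emph{weight} is a continuous function $W\ge1$ on $\X$ of polynomial growth. Given a weight and a real or $\R^\Gamma$-valued function $\phi$, we write
\[
\|\phi\|=\sup_x\frac{|\phi(x)|}{W(x)},\qquad[\phi]=\inf_{c\in\R}\|\phi-c\| .
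\]
We denote by $\cC_W$ the space of real continuous functions with finite norm. We also fix an element of $\Gamma$, denoted by $(1,1)$.

\begin{lem}\label{growth}
Let $W$ be a weight such that $\cE_tW\le CW$ for all $t$ and $\sup_t[S_t0]<\infty$. Then there is $\lambda\in\R$ such that $\|S_th-\lambda t\|\le C(1+\|h\|)$ for all $t\ge0$ and $h\in\cK$. If $\|h\|<\infty$ and $S_th-\lambda t$ converges in norm to $w$, then $(\lambda,w)$ solves \eqref{erg}.
\end{lem}

\begin{proof}
By Proposition \ref{dom}, $\|S_th-S_th'\|\le C\|h-h'\|$ for all $t$. Let $a(t)=(S_t0)^{11}(0)$, so that $\|S_t0-a(t)\|\le C$. Comparing $S_s(S_t0)$ with $S_s(a(t))=S_s0+a(t)$, we obtain $|a(s+t)-a(s)-a(t)|\le C$. As $a$ is continuous, $\lambda=\lim_{t\to\infty}a(t)/t$ exists by subadditivity. The inequality $|a(kt)-ka(t)|\le kC$ then gives $|a(t)-\lambda t|\le C$, and the first assertion follows. For the second one, note that $w\in\cK$ and let $t\to\infty$ in $S_s(S_th-\lambda t)=S_{t+s}h-\lambda t$.
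\end{proof}

The next definition describes what replaces the invariant measure for the operators $\cE_t$.

\begin{defi}
Let $\mu$ be a probability on $\X$. A map $\Lambda:\cC_W\to\R$ is a $\mu$-faithful mean if:

(i) it is sublinear and non-decreasing, and $\Lambda(c)=c$ for $c\in\R$;

(ii) whenever $\phi_n\ge0$ and $\Lambda(-\phi_n)\to0$, we have $\phi_n\to0$ in $\mu$-probability.
\end{defi}

Integration against $\mu$ is an example if $\mu(W)<\infty$. The proof of the following result adapts the proof of Harris' theorem by Hairer and Mattingly \cite{HM}. Estimates which are uniform over Girsanov changes of measure are also the basis of the theory of ergodic BSDEs \cite{DHT}.

\begin{propo}\label{harris}
Assume (TV), and either (D) or the periodic setting. Let $V=(1+|x|^2)^p$ with $p\ge1$ in the first case, and $V=1$ in the second one. There exist $\tau>0$, $\alpha\in(0,1)$, a weight $W=1+\vartheta V$ with $\vartheta>0$, and a $\mu$-faithful mean $\Lambda$ such that:

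(i) $\cE_tW\le CW$ for all $t\ge0$;

(ii) for each $\phi\in\cC_W$ there is $c\in\R$ with $|c|\le2(1-\alpha)\|\phi\|$ and
\[
|\E^Q[\phi(X^x_\tau)]-c|\le\alpha\|\phi\|W(x)\qquad\mbox{for all }x\in\X,\ Q\in\cQ_\tau;
\]

(iii) $\|(\cE_\tau)^n\phi-\Lambda(\phi)\|\le3\alpha^n\|\phi\|$ for all $\phi\in\cC_W$ and $n\ge0$.
\end{propo}

\begin{proof}
\textbf{Step 1}: Proof of (i) and (ii). Under $Q$, the drift of $V(X^x)$ is
\[
\cL V+\theta\cdot\sigma^\top DV+\int_E(V(\cdot+\beta)-V)\psi\,d\nu .
\]
Under (D), the term $b\cdot DV$ is at most $-2c_0V$ for large $|x|$ and some $c_0>0$. All the other terms are $o(V)$, uniformly in $Q$, by (A0) and (D). It\^o's formula and localization give a constant $R\geq1$ such that
\begin{equation}\label{lyap}
\cE_tV\le e^{-c_0t}V+R,\qquad t\ge0 .
\end{equation}
This is obvious in the periodic setting, and it implies (i) for any $\vartheta$.

Let $K=\{V\le16R\}$. Choose $\tau$ such that $e^{-c_0\tau}\le\frac12$ and the supremum in (TV) is at most $\frac14$ at time $\tau$. Set
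\[
\eta=\frac1{16C_\tau},\qquad\vartheta=\frac\eta{4R},\qquad\alpha=1-\frac\eta4 .
\]
Then $\cE_\tau W\le1+\eta/4+\vartheta V/2$. Let $|\phi|\le W$. Changing $\phi$ into $-\phi$ if necessary, we may assume that $\mu(\phi\le0)\ge\frac12$. For $x\in K$, \eqref{equiv} gives $Q(\phi(X^x_\tau)\le0)\ge\eta$. Since $-W\le\phi\le W-1_{\{\phi\le0\}}$, we obtain
\[
\big|\E^Q[\phi(X^x_\tau)]+\tfrac\eta2\big|\le1-\tfrac\eta4+\tfrac12\vartheta V(x)\le\alpha W(x).
\]
For $x\notin K$ we have $\eta\le\vartheta V(x)/4$, and the left-hand side is at most
\[
1+\tfrac{3\eta}4+\tfrac12\vartheta V(x)\le1-\tfrac\eta4+\tfrac34\vartheta V(x)\le\alpha W(x).
\]
This proves (ii).

\step2 Construction of $\Lambda$. By iterating (ii) we find constants $a_n$, with $a_0=0$, such that $\|(\cE_\tau)^n\phi-a_n\|\le\alpha^n\|\phi\|$ and $|a_{n+1}-a_n|\le2(1-\alpha)\alpha^n\|\phi\|$. Hence (iii) holds with $\Lambda(\phi)=\lim a_n$. The map $\Lambda$ inherits from $\cE_\tau$ the first property of a faithful mean, and $\Lambda\circ\cE_\tau=\Lambda$. By \eqref{lyap}, $\Lambda(V)\le2R$.

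For the second property, we may replace $\phi_n$ with $\phi_n\wedge1$. So it is enough to show that if $0\le\phi\le1$ and $\mu(\phi)\ge2\eps>0$, then $\Lambda(-\phi)$ is at most a negative constant which depends only on $\eps$. Let $\chi_k=-(\cE_\tau)^k(-\phi)$, which takes its values in $[0,1]$. By \eqref{equiv}, $\chi_{k+1}\ge C_\tau^{-1}(P_\tau\chi_k)^2$. By induction and Jensen's inequality,
\[
\chi_k\ge C_\tau^{1-2^k}(P_{k\tau}\phi)^{2^k}.
\]
By (TV) there is $k$, depending only on $\eps$, such that $P_{k\tau}\phi\ge\eps$ on $K$. Thus $\chi_k\ge c_\eps>0$ on $K$, and $\chi_k\ge c_\eps(1-V/(16R))$ on $\X$. Therefore $\Lambda(-\phi)=\Lambda(-\chi_k)\le-7c_\eps/8$.
\end{proof}

\section{A convergence theorem for dominated semigroups}

In this section $W$ is a weight, $\Lambda$ is a $\mu$-faithful mean, and $\cB$ is a set of continuous functions from $\X$ to $\R^\Gamma$ which is bounded for $\|\cdot\|$. We consider maps $T_t:\cB\to\cB$, $t\ge0$, such that $T_{t+s}=T_tT_s$ and
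\begin{equation}\label{H}
|T_th-T_th'|(x)\le\Lambda(|h-h'|)+\epsilon(t)W(x)\qquad\mbox{for all }h,h'\in\cB,\ x\in\X,\ t\ge0,
\end{equation}
where $\epsilon(t)\ge0$ tends to $0$ as $t\to\infty$. No equicontinuity is assumed, in $x$ or in $t$.

The formula $\varrho(h,h')=\Lambda(|h-h'|)$ defines a bounded pseudo-distance on $\cB$. By \eqref{H},
\begin{equation}\label{H2}
\|T_th-T_th'\|\le\varrho(h,h')+\epsilon(t),\qquad\varrho(T_th,T_th')\le\varrho(h,h')+\epsilon(t)\Lambda(W).
\end{equation}
We first show that distances which are not decreased by the semigroup are distances between points of $\R^\Gamma$.

\begin{lem}\label{flat}
There is a constant $M$ with the following property. Let $J\ge1$, $h^n_1,\dots,h^n_J\in\cB$ and $t_n\to\infty$. Suppose that for all $a,b\le J$, the sequences $\varrho(h^n_a,h^n_b)$ and $\varrho(T_{t_n}h^n_a,T_{t_n}h^n_b)$ converge to the same limit $D_{ab}$. Then there are $y_1,\dots,y_J\in[-M,M]^\Gamma$ such that $|y_a-y_b|=D_{ab}$ for all $a,b$.
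\end{lem}

\begin{proof}
Fix a compact set $K$ with $\mu(K)>0$, and let $M$ bound the elements of $\cB$ on $K$. By \eqref{H}, the function
\[
\phi^n_{ab}=\varrho(h^n_a,h^n_b)+\epsilon(t_n)W-|T_{t_n}h^n_a-T_{t_n}h^n_b|
\]
is non-negative. By sublinearity,
\[
0\ge\Lambda(-\phi^n_{ab})\ge\varrho(T_{t_n}h^n_a,T_{t_n}h^n_b)-\varrho(h^n_a,h^n_b)-\epsilon(t_n)\Lambda(W)\longrightarrow0 .
\]
Hence $\sum_{a,b}\phi^n_{ab}\to0$ in $\mu$-probability, and there are $x_n\in K$ such that $\phi^n_{ab}(x_n)\to0$ for all $a,b$. Along a subsequence, each $(T_{t_n}h^n_a)(x_n)$ converges to a point $y_a$. These points have the required distances.
\end{proof}

\begin{thm}\label{abs}
For every $h\in\cB$, $T_th$ converges in norm as $t\to\infty$. The convergence is uniform with respect to $h\in\cB$.
\end{thm}

\begin{proof}
The proof is divided into three steps.

\step1 For every $\eps>0$ there is $t_0$ such that $T_{t_0}\cB$ is covered by finitely many closed $\varrho$-balls of radius $\eps$ with centres in $\cB$.

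Choose $J$ so large that among any $J$ points of $[-M,M]^\Gamma$, two are at distance at most $\eps/2$. Let $\cD_t$ be the closure of the set of matrices $(\varrho(h_a,h_b))_{a,b\le J}$ with $h_1,\dots,h_J\in T_t\cB$. These compact sets decrease with $t$. Let $\cD$ be their intersection.

Take $D\in\cD$. Among the elements of $\cD$ which dominate $D$ entrywise, let $D^*$ have the largest sum of entries. Since $D^*\in\cD_{2n}$ for all $n$, there are $h^n_a\in T_n\cB$ such that $\varrho(T_nh^n_a,T_nh^n_b)\to D^*_{ab}$. Along a subsequence, $\varrho(h^n_a,h^n_b)\to D'_{ab}$ for some $D'\in\cD$. By \eqref{H2} we have $D'\ge D^*$, and so $D'=D^*$. By Lemma \ref{flat} and the choice of $J$, $D_{ab}\le D^*_{ab}\le\eps/2$ for some $a\ne b$.

By compactness, there is $t_0$ such that every element of $\cD_{t_0}$ has an off-diagonal entry smaller than $\eps$. Thus a subset of $T_{t_0}\cB$ whose elements are at mutual distances larger than $\eps$ has fewer than $J$ elements. A maximal such subset gives the centres.

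\step2 For all $h\in\cB$ and $s\in\R$,
\begin{equation}\label{reg}
\lim_{t\to\infty}\|T_{t+s}h-T_th\|=0 .
\end{equation}

By \eqref{H2}, $\limsup_{t\to\infty}\varrho(T_th,T_th')\le\varrho(T_rh,T_rh')$ for all $h'\in\cB$ and $r\ge0$. So $\varrho(T_th,T_th')$ has a limit, and we can define a bounded function on $\R$ by
\[
D(s)=\lim_{t\to\infty}\varrho(T_{t+s}h,T_th).
\]
Given $s_1,\dots,s_J\in\R$, Lemma \ref{flat} applies with $h^n_a=T_{n+s_a}h$ and $t_n=n$, for $n$ large. It provides points of $\R^\Gamma$ such that $|y_a-y_b|=D(s_a-s_b)$. By Lemma \ref{rigid} in the Appendix, $D\equiv0$. Now \eqref{reg} follows from $\|T_{2t+s}h-T_{2t}h\|\le\varrho(T_{t+s}h,T_th)+\epsilon(t)$.

\step3 Conclusion. Fix $h\in\cB$ and $\eps>0$. By Step 1 there are times $t_1<t_2<\cdots$ tending to infinity such that all the $T_{t_k}h$ lie in the same ball. Thus $\varrho(T_{t_1}h,T_{t_k}h)\le2\eps$. If $\epsilon(s)\le\eps$ and $\epsilon(s')\le\eps$, then \eqref{H2} gives
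\[
\|T_{t_1+s}h-T_{t_1+s'}h\|\le6\eps+\|T_{t_k+s}h-T_{t_k+s'}h\| .
\]
The last term tends to $0$ as $k\to\infty$, by \eqref{reg}. So $T_th$ satisfies the Cauchy criterion. Let $\Pi h$ be its limit.

Finally, let $h_1,\dots,h_J$ be the centres of Step 1. For any $h\in\cB$ there is $a$ such that $\|T_{t_0+s}h-T_sh_a\|\le\eps+\epsilon(s)$ for all $s$. Hence $\|\Pi h-\Pi h_a\|\le\eps$, and
\[
\|T_{t_0+s}h-\Pi h\|\le2\eps+\epsilon(s)+\max_a\|T_sh_a-\Pi h_a\| .
\]
This proves the uniformity.
\end{proof}

\section{Large time behaviour of the solution of (\ref{sys})}

We can now state the main result.

\begin{thm}\label{main}
Assume (A0)--(A4), (TV), and either (D) or the periodic setting. There is a unique $\lambda\in\R$ for which \eqref{erg} has a solution, and the following holds.

(i) For every $h\in\cK$, $S_th-\lambda t$ converges locally uniformly as $t\to\infty$ to a function $w_h$, and $(\lambda,w_h)$ solves \eqref{erg}. More precisely, if $V$ is as in Proposition \ref{harris} with $p$ large enough, then for every $r>0$,
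\[
\lim_{t\to\infty}\ \sup_{h\in\cK,\ |h|\le rV}\ \sup_{x}\frac{|S_th(x)-\lambda t-w_h(x)|}{V(x)}=0 .
\]

(ii) If $(\lambda,w)$ and $(\lambda,w')$ solve \eqref{erg}, then for every $x_0$ in the support of $\mu$,
\begin{equation}\label{onepoint}
\sup_x\max_{ij}\,(w-w')^{ij}(x)=\max_{ij}\,(w-w')^{ij}(x_0).
\end{equation}
\end{thm}

\begin{proof}
Take any $p$ so large that the costs and the functions $|S_t0|$, $t\le1$, are bounded by $CV$. Let $W,\tau,\alpha,\Lambda$ be given by Proposition \ref{harris}. By Proposition \ref{dom},
\begin{equation}\label{incr}
\|S_{t+s}0-S_t0\|\le C\|S_s0\|\le C\qquad\mbox{for all }t\ge0,\ s\in[0,1].
\end{equation}

\step1 The growth rate. Let $h\in\cK$ with $\|h\|<\infty$. We apply \eqref{domeq} to the pairs $(h,0)$ and $(0,h)$. By \eqref{spread}, and since $\|S_\tau0\|<\infty$, we obtain
\[
\inf_{Q\in\cQ_\tau}\E^Q[h^{11}(X^x_\tau)]-CW(x)\le(S_\tau h)^{ij}(x)\le\sup_{Q\in\cQ_\tau}\E^Q[h^{11}(X^x_\tau)]+CW(x),
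\]
where $C$ does not depend on $h$. Proposition \ref{harris}-(ii), applied to $h^{11}-c$ for $c\in\R$, now gives $[S_\tau h]\le\alpha[h]+C$. Together with \eqref{incr}, this shows that $\sup_t[S_t0]<\infty$. So Lemma \ref{growth} applies. The constant $\lambda=\lim_t(S_t0)^{11}(0)/t$ does not depend on $p$.

\step2 Convergence. Set $T_th=S_th-\lambda t$ and
\[
\cB=\{T_th:\ t\ge0,\ h\in\cK,\ |h|\le rV\}.
\]
This set is bounded and invariant under the semigroup $(T_t)$. For $h,h'\in\cB$, Propositions \ref{dom} and \ref{harris}-(iii) give
\[
|T_{n\tau}h-T_{n\tau}h'|\le(\cE_\tau)^n|h-h'|\le\Lambda(|h-h'|)+C\alpha^nW .
\]
Applying $\cE_s$ with $s\in[0,\tau)$, we get \eqref{H} with $\epsilon(t)=C\alpha^{t/\tau}$. Assertion (i) follows from Theorem \ref{abs} and Lemma \ref{growth}. If $(\lambda',w)$ solves \eqref{erg}, then $S_tw=w+\lambda't$, and so $\lambda'=\lambda$.

\step3 Proof of (ii). Take $p$ so large that $w$ and $w'$ have finite norms, and let $\phi=\max_{ij}(w-w')^{ij}$. By \eqref{domeq}, $\phi\le\cE_\tau\phi$. By iteration, $\phi\le\Lambda(\phi)$. The non-negative function $\chi=\Lambda(\phi)-\phi$ satisfies $\Lambda(-\chi)=0$. Hence it vanishes $\mu$-a.e., and by continuity on the support of $\mu$.
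\end{proof}

As a by-product, the ergodic solutions form a finite dimensional family.

\begin{cor}
Under the assumptions of Theorem \ref{main}, let $x_0$ belong to the support of $\mu$. The map $w\mapsto w(x_0)$ is an isometry from the set of solutions of \eqref{erg}, with the uniform distance, into $\R^\Gamma$. Moreover $w(x_0)\le w'(x_0)$ implies $w\le w'$.
\end{cor}

\begin{rem}
The dimension cannot be lowered. If $g^{ij}=0$ and the costs are positive constants, every constant matrix $y$ with $L[y]\le y\le U[y]$ solves \eqref{erg} with $\lambda=0$. These matrices form a set with non-empty interior in $\R^\Gamma$.
\end{rem}

Some assumption on $X$ is needed, since the linear equation $\partial_tu=\partial_xu$ on the circle has non-convergent solutions. The next result shows that on the torus, when the drivers do not involve $(z,q)$, the only obstructions are the linear ones.

\begin{thm}\label{iff}
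Let $b,\sigma,\beta$ be periodic and satisfy (A0), and fix $A^1$ and $A^2$. The following are equivalent.

(i) For all $f,\phi\in\cC(\T^d)$ there is $\lambda\in\R$ such that $P_t\phi+\int_0^tP_sf\,ds-\lambda t$ converges uniformly.

(ii) For all periodic costs and drivers $g^{ij}(x,y)$ which satisfy (A1)--(A4), and all $h\in\cK$, there is $\lambda\in\R$ such that $S_th-\lambda t$ converges uniformly.

\noindent In that case the limit in (ii) solves \eqref{erg}.
\end{thm}

\begin{proof}
Take $g^{ij}=f$, $h^{ij}=\phi$, $\underline g_{ik}=1$ and $\overline g_{jl}=\sqrt2$. Then (A3) holds, the penalties in \eqref{bsde} vanish, and each component of $S_th$ is equal to $P_t\phi+\int_0^tP_sf\,ds$. So (ii) implies (i).

Assume now (i). We take $W=1$ and set $M_{t,\eta}=\eta^{-1}\int_t^{t+\eta}P_s\,ds$.

\step1 There is a probability $\mu$ such that, for every $\eta>0$, $\|M_{t,\eta}-\mu\|\to0$ in operator norm as $t\to\infty$.

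By (i), $P_t\phi$ converges uniformly and its Ces\`aro means converge to a constant. Hence $P_t\phi\to\mu(\phi)$ uniformly, for an invariant probability $\mu$. Let $A$ be the generator of the strongly continuous contraction semigroup $(P_t)$ on $\cC_0=\{\phi\in\cC(\T^d;\mathbb C):\mu(\phi)=0\}$. By (i) again, $A$ has a bounded inverse, namely $A^{-1}f=-\int_0^\infty P_sf\,ds$. On $\cC_0$ we have $M_{t,\eta}=\eta^{-1}(P_\eta-1)P_tA^{-1}$. In particular
\begin{equation}\label{ces}
\|M_{0,\eta}-\mu\|\le C/\eta .
\end{equation}
If the generator $A$ of a bounded strongly continuous semigroup has no spectrum on the imaginary axis, then $\|e^{tA}A^{-1}\|\to0$ (\cite[Theorem 1.1]{BD}). So it remains to check this spectral condition. It is a property of Perron--Frobenius type (cf. \cite[Chapter C-III]{Nagel}), which we prove directly.

A spectral value ${\rm i}\omega$, $\omega\in\R$, lies on the boundary of the spectrum and is therefore an approximate eigenvalue. Thus there are $\phi_n\in\cC_0$ such that $\|\phi_n\|=1$ and $\|P_t\phi_n-e^{{\rm i}\omega t}\phi_n\|\to0$, locally uniformly in $t$. For each $\eta$,
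\[
|\phi_n|\le M_{0,\eta}|\phi_n|+o(1)\le\mu(|\phi_n|)+C/\eta+o(1).
\]
Hence $\mu(|\phi_n|)\to1$, and $|\phi_n|\to1$ for the norm $\|\cdot\|_2$ of $L^2(\mu)$. If $X_0$ has law $\mu$, then
\[
\E|\phi_n(X_t)-e^{{\rm i}\omega t}\phi_n(X_0)|^2=2\,{\rm Re}\,\mu\big(\overline{\phi_n}(\phi_n-e^{-{\rm i}\omega t}P_t\phi_n)\big)\longrightarrow0 .
\]
Consequently $\zeta_{nm}=\phi_n\overline{\phi_m}$ satisfies $\|P_t\zeta_{nm}-\zeta_{nm}\|_2\to0$ as $n,m\to\infty$, locally uniformly in $t$. By \eqref{ces}, $\|\zeta_{nm}-\mu(\zeta_{nm})\|_2\to0$. Multiplying by $\phi_m$, we get $\|\phi_n-\mu(\zeta_{nm})\phi_m\|_2\to0$. Fix $n$ such that $\|\phi_n\|_2\ge\frac12$ and the last norm is at most $\frac18$ for all large $m$. Letting $m\to\infty$, we obtain $\|P_t\phi_n-e^{{\rm i}\omega t}\phi_n\|_2\le\frac14$ for every $t$. This contradicts $P_t\phi_n\to0$.

\step2 Convergence. Here $\cE_t=P_t$, so $S_t$ is nonexpansive and \eqref{incr} holds. Choose $\tau$ such that $\|M_{\tau,1}-\mu\|\le\frac12$. By \eqref{domeq} and \eqref{spread}, $\|S_{\tau+s}h-P_{\tau+s}h^{11}\|\le C$ for all $h\in\cK$ and $s\in[0,1]$. We take $h=S_t0$, average over $s$ and use \eqref{incr}. This gives
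\[
\|S_{t+\tau}0-M_{\tau,1}(S_t0)^{11}\|\le C,\qquad\mbox{whence}\qquad[S_{t+\tau}0]\le\tfrac12[S_t0]+C .
\]
So Lemma \ref{growth} applies. Let $T_t=S_t-\lambda t$, fix $h\in\cK$, and let $\cB=\{T_th:t\ge0\}$, which is bounded. By uniform continuity, $\varpi(\eta)=\sup_{s\le\eta}\|T_sh-h\|$ tends to $0$ with $\eta$. By nonexpansiveness, $\|T_{t+s}k-T_tk\|\le\varpi(\eta)$ for all $k\in\cB$, $t\ge0$ and $s\le\eta$. Hence, for $k,k'\in\cB$,
\[
|T_tk-T_tk'|\le M_{t,\eta}|k-k'|+2\varpi(\eta)\le\mu(|k-k'|)+C\|M_{t,\eta}-\mu\|+2\varpi(\eta).
\]
By Step 1, \eqref{H} holds with $\Lambda=\mu$ and $\epsilon(t)=\inf_{\eta>0}\{C\|M_{t,\eta}-\mu\|+2\varpi(\eta)\}$. We conclude with Theorem \ref{abs} and Lemma \ref{growth}.
\end{proof}

Finally we consider a contracting state process, as in \cite{BCP}. It may have no smoothing property at all.

\begin{thm}\label{contr}
Assume (A0)--(A4), with constant costs and drivers $g^{ij}(x,y)$ which are Lipschitz in $(x,y)$. Suppose that $\E|X^x_t-X^{x'}_t|\le Ce^{-ct}|x-x'|$ for some $c>0$ and all $t,x,x'$. Then there is $\lambda\in\R$ such that, for every Lipschitz $h\in\cK$, $S_th-\lambda t$ converges locally uniformly to a solution of \eqref{erg}.
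\end{thm}

\begin{proof}
Let $W=1+|x|$. For large $t$, $P_t$ is a strict contraction for the Wasserstein distance of order one. So it has an invariant probability $\mu$ with $\mu(W)<\infty$, and
\begin{equation}\label{wass}
|P_t\phi-\mu(\phi)|\le Ce^{-ct}\,{\rm Lip}(\phi)\,W .
\end{equation}
Let $Y$ and $Y'$ solve \eqref{bsde} with starting points $x$ and $x'$, and let
\[
\cY_s=\E\Big[{\rm Lip}(h)|X^x_T-X^{x'}_T|+{\rm Lip}(g)\int_s^T|X^x_r-X^{x'}_r|dr\,\Big|\,\cF_s\Big].
\]
The penalties do not depend on $x$, so $Y'+\cY$ is a supersolution of the system solved by $Y$. As in Proposition \ref{dom}, $Y_0\le Y'_0+\cY_0$. Hence ${\rm Lip}(S_Th)\le C(1+{\rm Lip}(h))$ for all $T$. With \eqref{spread} and \eqref{wass}, this shows that Lemma \ref{growth} applies. By \eqref{domeq} and \eqref{wass}, condition \eqref{H} holds on $\cB=\{S_th-\lambda t:t\ge0\}$ with $\Lambda=\mu$. We conclude with Theorem \ref{abs}.
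\end{proof}

\section{Two examples with pure jump noise}

In this section $d=1$, $A^1=A^2=\{1,2\}$, and we are in the periodic setting. We take $\sigma=0$, $b=\frac32$, $\beta(x,e)=e1_{[1,2]}(e)$, and for $\nu$ the Lebesgue measure on $[1,2]$. Then $\cL\phi(x)=\int_1^2\phi(x+e)de-\phi(x)$. For periodic $\phi$,
\[
\cL\phi=\langle\phi\rangle-\phi,\qquad\langle\phi\rangle:=\int_0^1\phi(x)dx .
\]
Thus $X$ is resampled uniformly on $\T$ at rate one, and (TV) holds at an exponential rate with $\mu$ the Lebesgue measure. The drivers will depend on $x$ only. A continuous periodic function which is $\cC^1$ in $t$ and satisfies the inequalities pointwise is then a subsolution or a supersolution in the viscosity sense.

\begin{propo}\label{slow}
Let $r:[1,\infty)\to(0,\frac13]$ be non-increasing with limit $0$. There are constant costs satisfying (A3), continuous drivers and a constant $h\in\cK$ such that
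\[
\sup_x|S_th(x)-\lambda t-w_h(x)|\ge r(t)\qquad\mbox{for all }t\ge1 .
\]
\end{propo}

\begin{proof}
Choose $s:\T\to[0,1]$ continuous, even and non-decreasing on $[0,\frac12]$, such that $s(0)=0$, $s(\frac12)=1$ and $s(\frac1{2t})\ge3r(t)$ for $t\ge1$. Take $\underline g_{ik}=1$, $\overline g_{jl}=2$ and, for $j=1,2$,
\[
g^{1j}=s-\langle s\rangle,\qquad g^{2j}=0,\qquad h^{1j}=-1,\qquad h^{2j}=0 .
\]
The function $\varphi^{1j}=s-1$, $\varphi^{2j}=0$ solves \eqref{erg} with $\lambda=0$, and the constant function $h$ is a subsolution of \eqref{sys}. For $z\in(0,1]$, let $\chi=1\wedge(s/z)$, $\theta=1-\langle\chi\rangle$ and
\[
\hat u^{1j}=s-1-ze^{-\theta t}\chi,\qquad\hat u^{2j}=0 .
\]
Then $\hat u\ge h$, $\hat u\ge L[\hat u]$ and $\partial_t\hat u^{1j}-\cL\hat u^{1j}-g^{1j}=ze^{-\theta t}\langle\chi\rangle(1-\chi)\ge0$. So $\hat u$ is a supersolution, and $h\le S_th\le\hat u(t,\cdot)$.

In particular $w_h(0)\ge h=\varphi(0)$. By \eqref{onepoint}, $w_h\ge\varphi$ everywhere, so that $w_h^{1j}(\frac12)\ge0$. Given $t\ge1$, take $z=3r(t)$. Then $\theta\le\mu(s<z)\le1/t$, and $(S_th)^{1j}(\frac12)\le-3r(t)e^{-1}\le-r(t)$.
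\end{proof}

Next we consider, for $\delta>0$, the system of the discounted game:
\begin{equation}\label{dsys}
\min\Big\{u^{ij}-L^{ij}[u];\ \max\big\{u^{ij}-U^{ij}[u];\ \delta u^{ij}-\cL u^{ij}-g^{ij}(x)\big\}\Big\}=0 .
\end{equation}
It has at most one bounded continuous solution $u_\delta$. Indeed, if $u$ and $u'$ are two of them, Theorem \ref{HZ} with the drivers $g^{ij}-\delta y^{ij}$ gives $u\le u'+Ce^{-\delta t}$ for all $t$.

For convex coercive Hamilton--Jacobi equations, $u_\delta-\lambda/\delta$ converges \cite{DFIZ}. Counterexamples are known for non-convex equations \cite{Zil} and for monotone systems \cite{Ishii}. The example below uses, like those of Sorin and Vigeral \cite{SV} for stochastic games, two small transition rates whose ratio oscillates. Here the rates are produced by the obstacles. The four moves of a cycle become optimal near four different states, so that the cycle behaves like a free loop although (A3) holds.

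\begin{thm}\label{disc}
Let $\underline g_{ik}=2$ and $\overline g_{jl}=3$. There are drivers $g^{ij}\in\cC^\infty(\T)$ for which the assumptions of Theorem \ref{main} hold with $\lambda=0$, and such that $u_\delta$ exists for small $\delta$ and
\[
\liminf_{\delta\to0}u^{ij}_\delta(x)<\limsup_{\delta\to0}u^{ij}_\delta(x)\qquad\mbox{for all }x\in\T,\ (i,j)\in\Gamma .
\]
\end{thm}

\begin{proof}
\textbf{Step 1}: The data. The costs satisfy (A3). We write $y=(y_1,y_2,y_3,y_4)$ for $(y^{11},y^{21},y^{22},y^{12})$. The constraint $L[y]\le y\le U[y]$ says that eight affine functions, which we call gaps, are non-negative. Four of them are
\[
e_1=y_1-y_2+2,\qquad e_2=y_3-y_2+3,\qquad e_3=y_3-y_4+2,\qquad e_4=y_1-y_4+3,
\]
and the others are $4-e_1$, $6-e_2$, $4-e_3$, $6-e_4$. The gap $e_k$ vanishes when $y_k$ is on its lower obstacle if $k$ is odd, and on its upper obstacle if $k$ is even. Consider the points
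\[
p_0=(1,0,1,0),\quad p_1=(-2,0,1,0),\quad p_2=(2,3,0,1),\quad p_3=(1,0,-2,0),\quad p_4=(0,1,2,3).
\]
At these points all the gaps are at least $1$, except that $e_k(p_k)=0$ for $k=1,\dots,4$.

Let $\psi_1(\ell)=2\ell$ and $\psi_2(\ell)=\ell(2+\sin\log\ell)$. Both have derivative at least $\frac12$. For small $r>0$ set
\[
s_k(r)=\exp\big(-\exp\psi_k(\log(1/r))\big),\qquad k=1,2 .
\]
These functions are increasing. They tend to $0$ with all their derivatives as $r\to0$, since each derivative is bounded by a power of $1/r$ times $e^{-1/r}$. For $k=1,2$, choose a smooth $\theta_k:\T\to[0,1]$ with a small support around $x_k=k/4$, equal to $1$ only at $x_k$, and such that $e_k(p_0)(1-\theta_k(x))=s_k(|x-x_k|)$ near $x_k$. Let $\theta_{k+2}=\theta_k(\cdot-\frac12)$ and
\[
\varphi=p_0+\sum_{k=1}^4\theta_k\,(p_k-p_0),\qquad g=\varphi-\langle\varphi\rangle .
\]
We take the supports disjoint and so small that $m:=\langle\varphi_1\rangle-\langle\varphi_2\rangle>0$. Note that $\langle\varphi_3\rangle=\langle\varphi_1\rangle$ and $\langle\varphi_4\rangle=\langle\varphi_2\rangle$. All the gaps of $\varphi(x)$ are at least $1$, except possibly $e_k(\varphi)=e_k(p_0)(1-\theta_k)\ge0$ on the support of $\theta_k$. As $\cL\varphi+g=0$, the pair $(0,\varphi)$ solves \eqref{erg}.

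\step2 The discounted solution. Let $H_k(z)=\langle(z-e_k(\varphi))^+\rangle$. These functions are continuous and non-decreasing. They vanish for $z\le0$, are positive for $z>0$, and are $o(z)$ as $z\to0$. For $z\le1$ we have $H_3=H_1$ and $H_4=H_2$. The equation
\begin{equation}\label{zeq}
\delta(m-z)=H_1(z-2\delta)+H_2(z-3\delta)
\end{equation}
has a unique root $z=z_\delta\in(0,m]$, which is continuous in $\delta$. The properties of $H_1$ and $H_2$ show that $z_\delta\to0$ and $\delta=o(z_\delta)$ as $\delta\to0$. Set
\[
a_\delta=\delta^{-1}H_1(z-2\delta)\in[0,m],\qquad c=a_\delta-\langle\varphi_1\rangle+(0,z,0,z),\qquad y=\frac{\varphi+c}{1+\delta},
\]
and
\[
u_k=y_k+(-1)^{k+1}e_k(y)^-,\qquad k=1,\dots,4 .
\]
The quantity $(1+\delta)e_k(y)$ equals $e_k(\varphi)-z+2\delta$ for odd $k$, and $e_k(\varphi)-z+3\delta$ for even $k$. So, for small $\delta$, at most one of the four corrections $e_k(y)^-$ is non-zero at a given $x$. This correction is at most $z$. It makes $e_k(u)=0$ and leaves the other gaps positive. In particular $L[u]\le u\le U[u]$.

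By \eqref{zeq}, $\delta(\langle\varphi_k\rangle+c_k)$ equals $H_1(z-2\delta)$ for odd $k$, and $-H_2(z-3\delta)$ for even $k$. These are also the values of $(1+\delta)\langle u_k-y_k\rangle$. Hence $\langle u\rangle=\langle\varphi\rangle+c$, and
\[
\delta u_k-\cL u_k-g_k=(1+\delta)(u_k-y_k).
\]
This is positive only where $u_k$ is on its lower obstacle, and negative only where it is on its upper obstacle. Therefore $u$ solves \eqref{dsys}. Moreover
\[
u_\delta=\varphi-\langle\varphi_1\rangle+a_\delta+o(1)\qquad\mbox{uniformly as }\delta\to0 .
\]

\step3 Oscillation. By \eqref{zeq}, $a_\delta=(m-z_\delta)R_\delta/(1+R_\delta)$, where $R_\delta=H_1(z_\delta-2\delta)/H_2(z_\delta-3\delta)$. For $k=1,2$ and small $z$, we have $H_k(z)=2\int_0^z\rho_k$, where
\[
\rho_k(z)=\exp\big(-\psi_k^{-1}(\log\log(1/z))\big)
\]
is the inverse of $s_k$. Hence $\frac z2\rho_k(\frac z4)\le H_k(z')\le2z\rho_k(z)$ for $z'\in[\frac z2,z]$. As $\psi_k^{-1}$ is Lipschitz, $\rho_k(\frac z4)/\rho_k(z)\to1$ as $z\to0$. Define $\ell_\delta$ by $\psi_2(\ell_\delta)=\log\log(1/z_\delta)$. Since $\delta=o(z_\delta)$, we obtain
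\[
\log R_\delta=\log\frac{\rho_1(z_\delta)}{\rho_2(z_\delta)}+O(1)=-\tfrac12\,\ell_\delta\sin\log\ell_\delta+O(1).
\]
The function $\ell_\delta$ is continuous and tends to infinity as $\delta\to0$. Therefore $\liminf a_\delta=0$ and $\limsup a_\delta=m$.
\end{proof}

\section{Appendix: Translation invariant distances and the maximum norm}

The following lemma is a form of the known fact that a compact subset of $\R^N$, with the maximum norm, is finite if it has a transitive commutative group of isometries. The argument by additive chains comes from that theory (see \cite{LyN} and \cite[Chapter 4]{LN}). We give it in the form used in Section 4.

\begin{lem}\label{rigid}
Let $D:\R\to[0,\infty)$ be bounded. Suppose that for every finite set $F\subset\R$ there is $y:F\to\R^N$ such that $\max_k|y_k(t)-y_k(t')|=D(t-t')$ for all $t,t'\in F$. Then $D\equiv0$.
\end{lem}

\begin{proof}
The function $D$ is even and subadditive, and $H=\{D=0\}$ is a subgroup of $\R$. Suppose that $H\neq\R$. Then $\R/H$ is infinite, since a finite divisible group is trivial. We say that $(s_1,\dots,s_{2N})$ is \emph{aligned} if all the $D(s_a)$ are positive and $D(\sum_as_a)=\sum_aD(s_a)$.

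\step1 An aligned family exists. Let $F$ have more than $(2N)^N$ elements, pairwise distinct modulo $H$. For $k\le N$, write $t\prec_kt'$ if $y_k(t')-y_k(t)=D(t'-t)>0$. This is a strict order on $F$, and any two elements of $F$ are comparable for some $k$. Let $n_k(t)$ be the largest cardinality of a $\prec_k$-chain which ends at $t$. The map $t\mapsto(n_k(t))_{k\le N}$ is injective, so some chain has $2N+1$ elements. Its increments are aligned.

\step2 An aligned family can be lengthened. Let $(s_1,\dots,s_{2N})$ be aligned, with sum $s$. Set $t_0=0$ and $t_a=s_1+\dots+s_a$, and let $y$ be associated with $F=\{t_a,\,t_a+s:\ 0\le a\le2N\}$. For each $a$, one of the $2N$ signed coordinate forms takes the value $D(s)$ at $y(t_a+s)-y(t_a)$. So the same form $\ell$ serves for two indices $a<b$.

Let $r=t_b-t_a$. By alignment and subadditivity, $D(r)=\sum_{a<c\le b}D(s_c)$ and $D(r)+D(s-r)=D(s)$. Now
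\[
D(s)=\ell\big(y(t_a+s)-y(t_b)\big)+\ell\big(y(t_b)-y(t_a)\big),
\]
and the two terms are at most $D(s-r)$ and $D(r)$. Hence $\ell(y(t_b)-y(t_a))=D(r)$, and
\[
D(s+r)\ge\ell\big(y(t_b+s)-y(t_a)\big)=D(s)+D(r).
\]
By subadditivity, $(s_1+r,s_2,\dots,s_{2N})$ is aligned and $D(s_1+r)=D(s_1)+D(r)$.

This operation does not decrease $\min_aD(s_a)$, and it increases $D(s)$ by at least this positive number. Repeating it contradicts the boundedness of $D$.
\end{proof}

\end{document}
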